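\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{R^{\ast}}
\newcommand{\dg}{\delta_{\mathrm{geo}}}
\newcommand{\SPD}{\mathrm{SPD}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Slowly Can Natural Gradient Inefficiency Diverge?\\
The Exact Scale-Product Constant and a Universal $\sqrt{\log n}$ Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

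\begin{abstract}
Idealized natural gradient descent on the forward Kullback--Leibler objective
travels along a mixture geodesic. Sharon and Kuhnle measured its detour by the
ratio $R$ of path length to Fisher--Rao distance. They proved that the worst
case $\Rs$ is $\Theta(\sqrt{\log n})$ for products of $n$ scale families and
for $n\times n$ Gaussian covariances. We strengthen this theorem in three ways.
(1) For every $n$ we find the exact value of $\Rs$, an explicit number
$\rho_n\sim\sqrt{(\log n)/2}$.
(2) Scale products are extremal: $\Rs(M^n)\ge\rho_n$ for every complete dually
flat family $M$ whose expectation domain is convex and has a boundary.
(3) No slower divergence exists: for every dually flat family $M$ with convex
expectation domain, either $\Rs(M^n)$ is bounded or
$\Rs(M^n)\ge\frac1{24}\sqrt{\log n}$ for all $n$. A weighted energy inequality
on a single factor decides which alternative holds. We also realize every rate
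$n^\beta$ with $0<\beta\le\frac12$, and we answer negatively the question
whether the Fisher--Rao diameter alone determines the regime.
\end{abstract}

\section{Introduction}

Natural gradient descent (NGD) preconditions the gradient by the Fisher
information \cite{amari}. In an exponential family, its flow on the forward
Kullback--Leibler objective is straight in expectation coordinates
\cite{fujiwara}. This path, the mixture geodesic, is usually longer than the
shortest path of the Fisher metric. Sharon and Kuhnle \cite{sk} studied the
\emph{inefficiency ratio} and its worst case,
\[
R(p,q)=\frac{L(p,q)}{\dg(p,q)},\qquad \Rs(M)=\sup_{p\ne q}R(p,q),
\]
where $L$ is the Fisher length of the mixture geodesic and $\dg$ is the
Fisher--Rao distance. They distinguish Regime I ($\Rs=1$), Regime II ($\Rs>1$
but bounded in the dimension) and Regime III ($\Rs$ unbounded). Their
divergence theorem \cite[Theorem~3.8]{sk} states that
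$\Rs=\Theta(\sqrt{\log n})$ for a product of $n$ identical scale families. Its
proof gives leading constants of about $0.20$ from below and $1.58$ from above.

\paragraph{Why $\sqrt{\log n}$?}
We determine this worst case exactly, and we show that its order is a lower
bound for every family whose powers diverge. Put
\begin{equation}\label{eq:rho}
a_j=\sqrt j-\sqrt{j-1},\qquad A_k=\sum_{j=1}^k a_j^2,\qquad
\rho_n=\sqrt{A_{\lfloor n/2\rfloor}+A_{\lceil n/2\rceil}} .
\end{equation}
\begin{enumerate}
\item[(1)] \emph{Exact value.} For $n$ scale factors, and for $n\times n$
covariances, $\Rs=\rho_n$ (Theorem~\ref{thm:exact}).
\item[(2)] \emph{Extremality.} If a bounded set of expectation parameters of
$M$ has infinite Fisher--Rao diameter, then $\Rs(M^n)\ge\rho_n$ for all $n$
(Theorem~\ref{thm:extremal}).
\item[(3)] \emph{Gap.} The powers of any family $M$ either have bounded
inefficiency or satisfy $\Rs(M^n)\ge\frac1{24}\sqrt{\log n}$ for all $n$. There
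is a necessary and sufficient condition on $M$ for the first alternative
(Theorem~\ref{thm:gap}).
\end{enumerate}

\paragraph{Consequences.}
We obtain the sharp asymptotics for Gaussians whose mean is also free
(Corollary~\ref{cor:gauss}) and the joint dependence on the dimension and the
size of the move (Proposition~\ref{prop:range}). The two-sided rate
$\Theta(\sqrt{\log n})$ extends to every family whose dual potential is a
self-concordant barrier (Corollary~\ref{cor:barrier}). Finally,
Corollary~\ref{cor:diam} settles the first open question of
\cite[Section~5]{sk}: diameter alone does not control the regime.

\section{Setup and Scope}

\subsection{Families and their powers}

Let $M$ be a dually flat family with potential $\psi$ and dual potential
$\psi^\ast$. We identify a point with its expectation parameter
$\eta=\nabla\psi(\theta)$ and write $\Omega$ for the set of these parameters.
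The Fisher norm is $\|v\|_x^2=v^\top\nabla^2\psi^\ast(x)v$. A norm without a
subscript is Euclidean, and logarithms are natural.

The power $M^n$ consists of $n$ independent factors, each with its own
parameter. It has domain $\Omega^n$ and carries the product metric. A
\emph{scale family} $S$ has $\Omega=(0,\infty)$ and metric
$\kappa\,\mathrm d\eta^2/\eta^2$ with $\kappa>0$. We write $\SPD(n)$ for the
centered Gaussians on $\R^n$, with metric
$\frac12\operatorname{tr}((\Sigma^{-1}\mathrm d\Sigma)^2)$, and $\mathcal N_n$
for all nondegenerate Gaussians on $\R^n$.

\subsection{Speed profiles}

\begin{definition}[Speed and length measure]
The \emph{segment} from $p$ to $q\ne p$ is $\gamma(s)=p+s(q-p)$, $0\le s\le1$.
Its \emph{speed} is the positive continuous function
$\varphi(s)=\varphi_{pq}(s)=\|q-p\|_{\gamma(s)}$. Its \emph{length measure} is
$\mu(E)=\int_E\varphi$, so that $L(p,q)=\mu([0,1])$.
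\end{definition}

\paragraph{Scope.}
Every family in this paper has finite dimension and an open convex domain
$\Omega$, so all segments stay in the model. We allow $\Rs=\infty$.
Appendix~\ref{app:facts} lists the outside facts that we use, and
Appendix~\ref{app:related} discusses earlier work and the origins of the
methods.

\section{Fisher-Inefficiency Regimes of Products}

\subsection{Scale products: the exact constant}

\begin{theorem}[Exact constant]\label{thm:exact}
For every scale family $S$ and every $n\ge1$,
\[
\Rs(S^n)=\Rs(\SPD(n))=\rho_n .
\]
For $n\ge2$ the supremum is not attained, and
\[
\rho_n^2=2+\tfrac14\log\lfloor n^2/4\rfloor-\epsilon_n,\qquad
0\le\epsilon_n<0.006 .
\]
\end{theorem}

\paragraph{Intuition.}
Let $w$ be the vector of logarithmic scale ratios between the endpoints. For
$\SPD(n)$ these are the logarithms of the eigenvalues of
$\Sigma_p^{-1}\Sigma_q$. In the time variable $\log(s/(1-s))$, the velocity is
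a step function convolved with the logistic density. Convolution cannot
increase the length, and the step function has length
$\sum a_jv_j+\sum a_jv_j'$, where $v$ and $v'$ are the sorted magnitudes of the
positive and negative entries of $w$. Cauchy--Schwarz then gives $\rho_n$. The
bound is approached by large multiples of
$(a_1,\dots,a_{\lceil n/2\rceil},-a_1,\dots,-a_{\lfloor n/2\rfloor})$.
The proof is in Appendix~\ref{app:exact}, together with those of the next two
results.

\begin{corollary}[Gaussians with free mean]\label{cor:gauss}
For all $n\ge1$,
\[
\rho_n\le\Rs(\mathcal N_n)\le\rho_{n+1},\qquad
\rho_n\le\Rs(\mathcal N_1^n)\le\rho_{2n}.
\]
Thus full and diagonal Gaussians both have $\Rs=\sqrt{(\log n)/2}+o(1)$.
\end{corollary}

\begin{proposition}[Moves of bounded size]\label{prop:range}
For $n\ge2$ and $W\ge1$, let $\Rs(n,W)$ be the supremum of $R$ over pairs in
$S^n$, or in $\SPD(n)$, with $\max_i|w_i|\le W$. Then $\Rs(n,W)^2\le5+\log W$,
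and
\[
\Rs(n,W)^2=\min\{\tfrac12\log n,\ \log W\}+O(1)
\]
with an absolute implied constant.
\end{proposition}

A large ratio $R$ therefore requires some scale to change by a factor that is
doubly exponential in $R^2$, however high the dimension is.

\subsection{Regime III beyond scale families}

\begin{theorem}[Scale products are extremal]\label{thm:extremal}
Suppose that some Euclidean-bounded subset of $\Omega$ has infinite Fisher--Rao
diameter. Then
\[
\Rs(M^n)\ge\rho_n\qquad\text{for all }n\ge1 .
\]
The hypothesis holds whenever the Fisher metric is complete and $\Omega$ is not
the whole space.
\end{theorem}

\paragraph{Intuition.}
The hypothesis yields segments that cover half of their length in an
arbitrarily short initial time. If a fixed share of that length lies at one
time scale, then $n$ factors can be made to cover it one after another, which
gives the ratio $\sqrt n$. Otherwise the length is spread thinly over many time
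scales. We can then cut out subsegments that reproduce the extremal
configuration of Theorem~\ref{thm:exact}. Appendix~\ref{app:extremal} proves
the theorem and the following corollary.

\begin{corollary}[Barrier families]\label{cor:barrier}
If a positive multiple of $\psi^\ast$ is a $\nu$-self-concordant barrier for
$\Omega$, then
\[
\rho_n\le\Rs(M^n)\le\sqrt2\,(\nu+2\sqrt\nu)\,\rho_{2n}.
\]
In particular, $\Rs(M^n)=\Theta(\sqrt{\log n})$.
\end{corollary}

\paragraph{Examples.}
The exponential tilts of the uniform measure on a convex body in $\R^k$ satisfy
the hypothesis with $\nu=k$ \cite{bubeck,chewi}. The body $[0,1]$ gives the
continuous Bernoulli family.

\subsection{The gap between Regimes II and III}

The next theorem assumes nothing about skewness, completeness or the boundary
of $\Omega$.

\begin{theorem}[Universal gap]\label{thm:gap}
For every family $M$ the following are equivalent.
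\begin{enumerate}
\item[(a)] $\sup_n\Rs(M^n)<\infty$.
\item[(b)] $\Rs(M^n)<\frac1{24}\sqrt{\log n}$ for at least one $n$.
\item[(c)] There are $\epsilon\in(0,1]$ and $C<\infty$ such that
\begin{equation}\label{eq:energy}
\int_0^1\varphi_{pq}(s)^2\,\bigl(s(1-s)\bigr)^{1-\epsilon}\dd s
\le C\,\dg(p,q)^2\qquad\text{for all distinct }p,q\in M .
\end{equation}
\end{enumerate}
Under (c), $\Rs(M^n)^2\le C\int_0^1(s(1-s))^{\epsilon-1}\dd s$ for all $n$.
\end{theorem}

\paragraph{Intuition.}
The substance is that (b) implies (c). Let $n$ factors traverse random
translates of one subsegment. A bound on their ratio controls a second moment of
the speed, truncated at height about $\sqrt n$. Under (b) this moment is too
small for all of the roughly $\log n$ dyadic heights to contribute much. A
covering argument at one height with a small contribution then removes the
truncation. This controls the interior of the segment, and the argument behind
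Theorem~\ref{thm:extremal} controls its ends. The proof is in
Appendix~\ref{app:gap}.

\paragraph{Reading the criterion.}
The arcsine computation of \cite[Appendix~D]{sk} for the categorical family
gives \eqref{eq:energy} with $\epsilon=\frac12$ and $C=\pi/8$. By
Theorem~\ref{thm:gap}, an inequality of this kind holds for every family whose
powers stay bounded. The constant $\frac1{24}$ is not optimized and has no
numerical significance at practical $n$. The theorem serves to exclude all
rates such as $\log\log n$ or $(\log n)^{1/3}$.

\subsection{Rates above the gap}

For a one-dimensional family, write the metric as $\mathrm d\eta^2/V(\eta)$.
Here $V(\psi'(\theta))=\psi''(\theta)$ is the variance function. The normalized
skewness is $\sup|\psi'''|/(\psi'')^{3/2}$.

\begin{proposition}[Power variance functions]\label{prop:power}
If $\Omega=\R$ and $V(\eta)\asymp(1+|\eta|)^{2\alpha}$ with $0\le\alpha<1$, then
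\[
\Rs(M^n)=\begin{cases}
\Theta(1),&\alpha<\frac12,\\
\Theta(\sqrt{\log n}),&\alpha=\frac12,\\
\Theta(n^{\alpha-1/2}),&\alpha>\frac12 .
\end{cases}
\]
For the inverse Gaussian family $V(\eta)=\eta^3$ on any domain $(y_0,\infty)$
with $y_0\ge0$, one has $\Rs(M^n)=\sqrt n$.
\end{proposition}

\begin{corollary}[Diameter does not decide the regime]\label{cor:diam}
Each of the rates $1$, $\sqrt{\log n}$ and $n^\beta$ $(0<\beta<\frac12)$ is the
order of $\Rs(M^n)$ for some one-parameter exponential family that has
non-quadratic potential, bounded normalized skewness, and $M^n$ isometric to
Euclidean $\R^n$. In the other direction, for each $n$ there is an
$n$-dimensional family of diameter $1$ with $\Rs=\sqrt n$.
\end{corollary}

Both results are proved in Appendix~\ref{app:power}. They show that no
invariant of the Riemannian metric alone determines the regime. By
Theorem~\ref{thm:extremal}, infinite diameter does force the powers to diverge
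when $\Omega$ is bounded.

\subsection{Operational meaning}

Suppose each NGD step has Fisher chord at most $\varepsilon$. For fixed
endpoints, exact trust-region NGD needs at least
$R(p,q)\,\dg(p,q)\,\varepsilon^{-1}(1-O(\varepsilon))$ steps
\cite[Proposition~3.9]{sk}. Our lower bounds on $\Rs$ are therefore also lower
bounds on the worst-case step count, as $\varepsilon\to0$, relative to the
geodesic benchmark $\dg/\varepsilon$.

\section{Comparison with Sampled Values}

Table~\ref{tab:values} places the exact constant next to the largest ratios
that Sharon and Kuhnle found by random sampling. The samples come close at
$n=2$ and fall further short as $n$ grows. We ran no new experiments.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
$n$ & 2 & 4 & 8 & 16\\
\midrule
SPD, sampled maximum in \cite{sk} & 1.36 & 1.39 & 1.46 & 1.51\\
Gamma, sampled maximum in \cite{sk} & 1.31 & 1.39 & 1.40 & 1.48\\
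Exact supremum $\rho_n$ & 1.414 & 1.531 & 1.640 & 1.742\\
\bottomrule
\end{tabular}
\caption{Sampled and exact worst cases. Here $n$ is the matrix size or the
number of factors.}\label{tab:values}
\end{table}

\section{Summary}

The worst-case inefficiency of scale products and Gaussian covariances is
exactly $\rho_n$. No complete family whose expectation domain has a boundary
has more efficient powers. For an arbitrary family, the powers are bounded
precisely when \eqref{eq:energy} holds, and otherwise they diverge at least as
fast as $\sqrt{\log n}$. We have not determined the best constant in
Theorem~\ref{thm:gap}(b), nor the position of $\Rs(\mathcal N_n)$ within
$[\rho_n,\rho_{n+1}]$.

\appendix

\section{Standing facts}\label{app:facts}

\begin{description}
\item[(F1) Products.] In $M^n$, squared speeds and squared distances add over
the factors. Freezing factors shows that $\Rs(M^n)$ is nondecreasing in $n$.

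\item[(F2) Scale reduction] \cite[Lemma~3.7 and Appendix~E]{sk}. For
$w\in\R^n$ put
\[
U_i(s)=\frac{\mathrm d}{\mathrm ds}\log(1-s+se^{w_i}),\qquad
\cI(w)=\int_0^1\|U(s)\|\dd s .
\]
A pair in $S^n$ or $\SPD(n)$ with logarithmic scale ratios $w$ has
$R=\cI(w)/\|w\|$, and every $w\ne0$ occurs.

\item[(F3) Gaussian embedding] \cite{calvo}, \cite[Proposition~5]{nielsen}.
The map
\[
N(m,\Sigma)\longmapsto
\begin{pmatrix}\Sigma+mm^\top&m\\ m^\top&1\end{pmatrix}
\]
from $\mathcal N_n$ to $\SPD(n+1)$ preserves the Fisher lengths of curves and
is affine in expectation coordinates.

\item[(F4) Barriers] \cite[Theorems~4.1.5 and~4.2.5]{nesterov}. Let $F$ be a
$\nu$-self-concordant barrier for $\Omega$ with positive definite Hessian, and
let $\|\cdot\|_x$ be its Hessian norm at $x\in\Omega$. If $\|v\|_x<1$, then
$x+v\in\Omega$. If $y\in\Omega$ and $\langle\nabla F(x),y-x\rangle\ge0$, then
$\|y-x\|_x\le\nu+2\sqrt\nu$.
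\end{description}

The sequence $a_j=1/(\sqrt j+\sqrt{j-1})$ is strictly decreasing and satisfies
$1/(2\sqrt j)\le a_j\le1$. Consequently
\begin{equation}\label{eq:elem}
\rho_n^2=\max_{k+l\le n}(A_k+A_l),\qquad
\tfrac14\log n\le A_n\le\rho_n^2\le n .
\end{equation}

\section{The exact constant $\rho_n$}\label{app:exact}

\subsection{The velocity as a convolution}

For $w\in\R^n$, let $\chi_i=\one_{(0,w_i)}$ if $w_i\ge0$ and
$\chi_i=-\one_{(w_i,0)}$ if $w_i<0$. Set $\cI_0(w)=\int_\R\|\chi(u)\|\dd u$.
Let $v_1\ge\dots\ge v_k$ be the positive entries of $w$, and let
$v_1'\ge\dots\ge v_l'$ be the magnitudes of its negative entries. With
$v_{k+1}=0$, we have $\|\chi\|=\sqrt j$ on $(v_{j+1},v_j)$, and similarly on
the negative axis. Summation by parts gives
\begin{equation}\label{eq:lorentz}
\cI_0(w)=\sum_{j\le k}a_jv_j+\sum_{j\le l}a_jv_j' .
\end{equation}

\begin{lemma}[Smoothing]\label{lem:smooth}
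We have $\cI(w)\le\cI_0(w)$, strictly if $w$ has entries of both signs. If the
indices are partitioned into groups $G$ so that the entries in each group lie
in an interval of length one, then
\[
\cI(w)\ge\cI_0(w)-6\sum_G\sqrt{|G|}.
\]
\end{lemma}

\begin{proof}
\emph{Change of time.} Put $s=\sigma(t)=1/(1+e^{-t})$. Then
\[
\log(1-s+se^{w_i})=\log(1+e^{t+w_i})-\log(1+e^t).
\]
Hence $\cI(w)=\int_\R\|\Phi(t)\|\dd t$, where
\[
\Phi_i(t)=\sigma(t+w_i)-\sigma(t)=\int_\R\chi_i(u)\,\sigma'(t+u)\dd u .
\]

\emph{Upper bound.} The triangle inequality gives
$\|\Phi(t)\|\le\int\|\chi(u)\|\sigma'(t+u)\dd u$. Integrate in $t$ and use
$\int\sigma'=1$. If both signs occur, the contributions of $u>0$ and $u<0$ to
$\Phi(t)$ are nonzero and orthogonal, so the inequality is strict for every
$t$.

\emph{Lower bound.} For almost every $t$,
$\chi_i(-t)=\one_{\{t+w_i>0\}}-\one_{\{t>0\}}$. Since
$|\sigma(t)-\one_{\{t>0\}}|\le e^{-|t|}$, an entry within $\frac12$ of a number
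$c$ satisfies
\[
|\Phi_i(t)-\chi_i(-t)|\le e^{1/2}e^{-|t+c|}+e^{-|t|}.
\]
The right side has integral $2e^{1/2}+2<6$. Therefore
$\int\|\Phi(t)-\chi(-t)\|\dd t\le6\sum_G\sqrt{|G|}$.
\end{proof}

\subsection{The exact value}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} By (F2), Lemma~\ref{lem:smooth}, \eqref{eq:lorentz} and
Cauchy--Schwarz,
\[
R\le\cI_0(w)/\|w\|\le\sqrt{A_k+A_l}\le\rho_n .
\]
The first inequality is strict if $w$ has both signs. If it has only one sign
and $n\ge2$, then $R^2\le A_n<A_{n-1}+A_1\le\rho_n^2$.

\emph{Lower bound.} Take
$w=T(a_1,\dots,a_{\lceil n/2\rceil},-a_1,\dots,-a_{\lfloor n/2\rfloor})$. Then
$\|w\|=T\rho_n$ and $\cI_0(w)=T\rho_n^2$. Lemma~\ref{lem:smooth} with singleton
groups gives $R\ge\rho_n-6n/(T\rho_n)$. Let $T\to\infty$.

\emph{Evaluation.} For $j\ge2$ put $x_j=\frac14\log\frac j{j-1}$. Then
\[
a_j^2=\frac{\sqrt j-\sqrt{j-1}}{\sqrt j+\sqrt{j-1}}=\tanh x_j,
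\qquad
A_k=1+\tfrac14\log k-\sum_{j=2}^k(x_j-\tanh x_j)\quad(k\ge1).
\]
We have $0\le x-\tanh x\le x^3/3$ for $x\ge0$, and
$\log\frac j{j-1}\le\frac1{j-1}$. The last sum thus lies between $0$ and
$((\log2)^3+\zeta(3)-1)/192<0.003$. Add the formulas for
$k=\lfloor n/2\rfloor$ and $k=\lceil n/2\rceil$, whose product is
$\lfloor n^2/4\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
An injective map that is affine in expectation coordinates and preserves
lengths of curves preserves $L$ and cannot increase $\dg$. So it cannot
decrease $R$. Using (F3), and block-diagonal matrices for the product, we have
such maps
\[
\SPD(n)\to\mathcal N_n\to\SPD(n+1),\qquad
\SPD(1)^n\to\mathcal N_1^n\to\SPD(2n).
\]
Apply Theorem~\ref{thm:exact}, noting that $\SPD(1)$ is a scale family.
\end{proof}

\subsection{Moves of bounded size}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
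\emph{Upper bound.} Write $w=w'+w''$, where $w'$ keeps the entries with
$|w_i|\le1$ and $w''$ keeps the others. A small entry satisfies
$|U_i(s)|\le e^{|w_i|}-1\le(e-1)|w_i|$, so $\cI(w')\le(e-1)\|w'\|$.

Let $\omega(u)=1$ for $|u|\le1$ and $\omega(u)=2|u|$ otherwise. A large entry
satisfies $\int\omega\chi_i^2=w_i^2$, and $\int_{-W}^W\omega^{-1}=2+\log W$.
By Cauchy--Schwarz, $\cI(w'')\le\cI_0(w'')\le\sqrt{2+\log W}\,\|w''\|$. Since
$(e-1)^2<3$, a second use of Cauchy--Schwarz gives
\[
\cI(w)\le\cI(w')+\cI(w'')\le\sqrt{5+\log W}\,\|w\| .
\]
The bound $R^2\le\frac12\log n+2$ follows from Theorem~\ref{thm:exact}.

\emph{Lower bound.} Let $k=\min\{\lfloor n/2\rfloor,\lfloor W^2\rfloor\}$ and
$H=\sum_{j\le k}1/j$. Take the $2k$ entries $\pm W/\sqrt j$ for $j\le k$, and
freeze the other factors. Then $\|w\|=W\sqrt{2H}$, and
$\cI_0(w)=2W\sum_{j\le k} a_j/\sqrt j\ge WH$.

The positive entries lie in $[1,W]$. For an integer $r\ge1$, the number of them
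in $[r,r+1)$ is at most $W^2(r^{-2}-(r+1)^{-2})+1\le2W^2r^{-3}+1$. Group the
negative entries symmetrically. The error term in Lemma~\ref{lem:smooth} is at
most
\[
12\sum_{1\le r\le W}\bigl(\sqrt2\,Wr^{-3/2}+1\bigr)\le60W .
\]
Hence $R\ge(H-60)/\sqrt{2H}$. This gives $R^2\ge H/2-60$ when $H\ge60$, and the
same bound is trivial otherwise. Finally,
$H=\min\{\log n,2\log W\}+O(1)$.
\end{proof}

\section{Endpoint decay and extremality}\label{app:extremal}

\subsection{Testing a product on one segment}

\begin{lemma}[Test inequality]\label{lem:test}
Fix a segment in $M$ with speed $\varphi$ and length measure $\mu$. For
$1\le j\le n$, let $x_j$ be an affine bijection from $[0,1]$ onto an interval
$I_j\subset[0,1]$, and put $f_j(s)=|I_j|\,\varphi(x_j(s))$. Then
$\int_Ef_j=\mu(x_j(E))$ for every interval $E\subset[0,1]$, and
\begin{equation}\label{eq:test}
\int_0^1\|f(s)\|\dd s\le\Rs(M^n)\Bigl(\sum_{j=1}^n\mu(I_j)^2\Bigr)^{1/2}.
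\end{equation}
\end{lemma}

\begin{proof}
The first claim is a change of variable. The curve $(\gamma(x_j(s)))_{j\le n}$
is a segment in $M^n$ with speed $\|f\|$. In factor $j$, its endpoints are at
distance at most $\mu(I_j)$. Apply (F1).
\end{proof}

\subsection{The endpoint dichotomy}

We say that $M$ has \emph{endpoint decay} if there is $\tau\in(0,\frac12]$ such
that every segment satisfies
\begin{equation}\label{eq:decay}
\mu([0,\tau])\le\tfrac12\,\mu([0,1]).
\end{equation}

\begin{lemma}[Endpoint dichotomy]\label{lem:endpoint}
If $M$ does not have endpoint decay, then $\Rs(M^n)\ge\rho_n$ for all $n$.
\end{lemma}

\begin{proof}
Since $\rho_1=1$, we may fix $n\ge2$ and assume $K=\Rs(M^n)<\infty$. For each
$k\ge2$, choose a segment that violates \eqref{eq:decay} with $\tau=1/k$. Let
$\mu_k$ be its length measure, normalized to total mass one. This normalization
preserves \eqref{eq:test}, and $\mu_k([0,1/k])>\frac12$. Put
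\[
e_k=\sup_{0<y\le1/k}\mu_k([y,2y]).
\]

\emph{Case 1: $e_k\to0$.} Let $m\in\{\lceil n/2\rceil,\lfloor n/2\rfloor\}$ and
$b=1/k$. Choose $0<z_1<\dots<z_m<b$ with $\mu_k([z_j,b])=a_j/2$. For large $k$
we have $\mu_k([b/2,b])\le e_k<a_m/2$, so $z_m<b/2$. Put $z_{m+1}=b/2$. Put
also $d_i=a_i-a_{i+1}$ for $i<m$ and $d_m=a_m$. Then
\[
\mu_k([z_i,z_{i+1}])\ge d_i/2-e_k\qquad(1\le i\le m).
\]

Use the $m$ maps $x_j(s)=z_j+s(b-z_j)$, which satisfy
$sb\le x_j(s)\le sb+z_j$. The time windows $E_i=[z_i/b,z_{i+1}/b]$ lie in
$[0,\frac12]$ and have disjoint interiors. For $j\le i$, the interval
$x_j(E_i)$ begins at or before $2z_i$ and ends at or after $z_{i+1}$. Therefore
\[
\int_{E_i}f_j\ge\mu_k([z_i,z_{i+1}])-\mu_k([z_i,2z_i])\ge d_i/2-2e_k .
\]
It follows that
$\int_{E_i}\|f\|\ge\|\int_{E_i}f\|\ge\sqrt i\,(d_i/2-2e_k)$. Summation by parts
gives $\sum_{i\le m}\sqrt i\,d_i=A_m$. These $m$ factors thus contribute at
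least $A_m/2-o(1)$ to $\int_0^{1/2}\|f\|$ as $k\to\infty$, and exactly $A_m/4$
to $\sum_j\mu_k(I_j)^2$.

Take one such group with $m=\lceil n/2\rceil$. Take a second group with
$m=\lfloor n/2\rfloor$ and replace $s$ by $1-s$ in it, so that its windows lie
in $[\frac12,1]$. Then \eqref{eq:test} gives
$\rho_n^2/2-o(1)\le K\rho_n/2$. Hence $K\ge\rho_n$.

\emph{Case 2: $e_k\not\to0$.} Along a subsequence there are $y_k\to0$ and $c>0$
with $\mu_k([y_k,2y_k])\ge c$. Define measures on $(0,\infty)$ by
$\lambda_k(E)=\mu_k((y_kE)\cap[0,1])$. They have mass at most one, so a further
subsequence converges vaguely to a measure $\lambda$. Recall that
$\limsup\lambda_k(E)\le\lambda(E)$ for compact $E$, and
$\liminf\lambda_k(E)\ge\lambda(E)$ for open $E$. In particular, the total mass
$\ell$ of $\lambda$ lies in $[c,1]$.

Fix $r>2$. For large $k$, the maps $x_j(s)=y_k(1/r+sr^{2j})$, $1\le j\le n$,
take values in $[0,1]$. The time windows $(r^{-1-2j},r^{1-2j})$ are disjoint,
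and $x_j$ maps the $j$th window onto an interval containing $(2y_k/r,\,ry_k)$.
So the left side of \eqref{eq:test} is at least $n\,\lambda_k((2/r,r))$. On the
right side, $\mu_k(I_j)=\lambda_k([1/r,1/r+r^{2j}])$ has upper limit at most
$\ell$. Letting $k\to\infty$ gives
\[
n\,\lambda((2/r,r))\le K\sqrt n\,\ell .
\]
Letting $r\to\infty$ gives $K\ge\sqrt n\ge\rho_n$.
\end{proof}

\subsection{Extremality and barrier families}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
By Lemma~\ref{lem:endpoint}, it suffices to show that under endpoint decay
every bounded set $B\subset\Omega$ has finite diameter. Applying
\eqref{eq:decay} to the reversed segment gives
$\mu([0,1])\le2\mu([0,1-\tau])$. Subsegments are segments, so by iteration
\[
L(p,q)\le2^kL\bigl(p,\ p+(1-\tau)^k(q-p)\bigr).
\]
Fix $p$ and a closed Euclidean ball in $\Omega$ centered at $p$. Choose $k$ so
that $p+(1-\tau)^k(q-p)$ lies in this ball for all $q\in B$. The metric is
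bounded on the ball, so $\dg(p,q)\le L(p,q)$ is bounded over $q\in B$.

For the last assertion, take a sequence in $\Omega$ that converges to a
boundary point. It is Euclidean-bounded and lies in no compact subset of
$\Omega$. If the metric is complete, the sequence has infinite diameter by the
Hopf--Rinow theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Multiplying the metric by a constant does not change $R$, so we may take
$\psi^\ast$ itself to be the barrier. Put $\Lambda=\nu+2\sqrt\nu$ and
\[
|v|_x=\inf\{1/t:\ t>0,\ x+tv\in\Omega,\ x-tv\in\Omega\}.
\]
One of $\pm v$ has nonnegative inner product with $\nabla\psi^\ast(x)$. So (F4)
gives
\[
|v|_x\le\|v\|_x\le\Lambda|v|_x .
\]
In particular, $\Omega$ contains no line.

\emph{Lower bound.} Let $h$ be affine and positive on $\Omega$. Then
$|\mathrm dh(v)|\le|v|_x\,h(x)$. Integrating along curves gives
\begin{equation}\label{eq:logh}
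\dg(p,q)\ge\bigl|\log\bigl(h(q)/h(p)\bigr)\bigr| .
\end{equation}
By convexity, for each boundary point of $\Omega$ some such $h$ vanishes there.
Hence $\dg(p,q)\to\infty$ as $q$ tends to that point, and
Theorem~\ref{thm:extremal} applies.

\emph{Upper bound.} Consider one moving factor. Its extended segment lies in
$\Omega$ exactly for $s\in(-b_+,1+b_-)$, where $b_\pm\in(0,\infty]$. Thus
\[
\varphi(s)\le\Lambda\max\Bigl\{\frac1{s+b_+},\ \frac1{1+b_--s}\Bigr\}.
\]
The two fractions are the functions $|U_i|$ of (F2) for the entries
$w_\pm=\pm\log(1+1/b_\pm)$. If $b_+$ is finite, apply \eqref{eq:logh} with $h$
vanishing at $\gamma(-b_+)$ to get $w_+\le\dg(p,q)$. If it is infinite, then
$w_+=0$. In the same way $|w_-|\le\dg(p,q)$.

Collect these entries over the $n$ factors, with zeros for frozen factors. The
resulting $w\in\R^{2n}$ has $\|w\|\le\sqrt2\,\dg$, where $\dg$ is now the
distance in $M^n$. By Theorem~\ref{thm:exact},
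$L\le\Lambda\,\cI(w)\le\Lambda\rho_{2n}\|w\|$.
\end{proof}

\section{The universal gap}\label{app:gap}

For an interval $I$, let $cI$ denote the concentric interval of length $c|I|$.

\subsection{An interior reverse H\"older inequality}

\begin{lemma}[Reverse H\"older inequality]\label{lem:rh}
Suppose $K=\Rs(M^n)<\frac1{24}\sqrt{\log n}$, and put
$\vartheta=576K^2/\log n<1$. For every segment and every interval $I$ with
$3I\subset[0,1]$,
\[
|I|\int_I\varphi^2\le\frac{3\sqrt n}{1-\vartheta}\,\mu(3I)^2 .
\]
\end{lemma}

\begin{proof}
Fix the segment, and let $Q$ be the supremum of
$|I|\int_I\varphi^2/\mu(3I)^2$ over all such $I$. It is finite, because
$\varphi$ is continuous and positive on $[0,1]$. We prove
$Q\le3\sqrt n+\vartheta Q$.

Fix $I$. An affine change of variable and multiplication of $\varphi$ by a
constant preserve both $Q$ and \eqref{eq:test}. So we may assume
\[
I=[0,1],\qquad 2I=[-\tfrac12,\tfrac32],\qquad 3I=[-1,2],\qquad \mu(3I)=1,
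\]
with \eqref{eq:test} valid for all subintervals of $3I$. We must show
$\int_I\varphi^2\le3\sqrt n+\vartheta Q$.

\emph{Step 1: random translates.} Let $X_1,\dots,X_n$ be independent and
uniform on $[-1,\frac32]$. Put $x_j(s)=X_j+s/2$, so that $I_j\subset3I$. A
given point lies in $I_j$ with probability at most $\frac15$. Hence
$\E\,\mu(I_j)^2\le\E\,\mu(I_j)\le\frac15$.

For each $s\in[0,1]$, the point $x_j(s)$ is uniform on an interval of length
$\frac52$ that contains $2I$. The variables
$Z_j=(\varphi\one_{2I})(x_j(s))$ are therefore independent, with a common law
that does not depend on $s$. Also $f_j(s)\ge Z_j/2$. Taking expectations in
\eqref{eq:test} and using Jensen's inequality on the right gives
\[
\E\|Z\|\le T:=2K\sqrt{n/5}.
\]

\emph{Step 2: a truncated second moment.} Let $Z'=(Z_2,\dots,Z_n)$, which is
independent of $Z_1$ and has $\E\|Z'\|\le T$. With the convention $0/0=0$,
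symmetry and Jensen's inequality give
\[
T\ge\E\|Z\|=n\,\E\frac{Z_1^2}{\|Z\|}
\ge n\,\E\frac{Z_1^2}{Z_1+\|Z'\|}
\ge n\,\E\frac{Z_1^2}{Z_1+T}
\ge\frac n{2T}\,\E\bigl[Z_1\min(Z_1,T)\bigr].
\]
The last expectation equals $\frac25\int_{2I}\varphi\min(\varphi,T)$. Writing
$G(t)=\mu(2I\cap\{\varphi>t\})$, we obtain
\[
\int_0^TG(t)\dd t=\int_{2I}\varphi\min(\varphi,T)\le\frac{5T^2}n=4K^2 .
\]

\emph{Step 3: a good height.} Since $K\ge1$, we have $T\ge\frac34\sqrt n$. The
integral of $1/t$ over $[\frac34,\frac34\sqrt n]$ is $\frac12\log n$. So some
$t$ in this range satisfies
\begin{equation}\label{eq:height}
t\,G(t)\le\frac{8K^2}{\log n}=\frac{\vartheta}{72}.
\end{equation}

\emph{Step 4: covering the high-speed set.} The set
$D=\{x\in I:\varphi(x)\ge4t\}$ is compact. For $x\in D$, let $r_x$ be the
largest $r\in(0,1]$ such that $\mu([x-r,x+r])\ge4tr$. It exists by continuity,
since all small $r$ qualify. Because $\mu(3I)=1$, we have
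$r_x\le1/(4t)\le\frac13$. So $J=(x-r_x,x+r_x)$ satisfies $J\subset2I$ and
$3J\subset3I$. The choice of $r_x$ gives
\[
\mu(J)\ge2t|J|,\qquad \mu(3J)<6t|J| .
\]
The part of $J$ where $\varphi\le t$ has $\mu$-measure at most $t|J|$. The two
inequalities, together with the definition of $Q$, therefore yield
\[
t|J|\le\mu(J\cap\{\varphi>t\}),\qquad \int_J\varphi^2\le36\,Qt^2|J| .
\]

Choose a minimal finite cover of $D$ by these intervals. No point lies in three
of them, since among three intervals with a common point one is contained in
the union of the other two. Hence $t\sum_J|J|\le2G(t)$. By \eqref{eq:height},
\[
\int_I\varphi^2\le4t\,\mu(I)+\sum_J\int_J\varphi^2
\le4t+72\,Q\,tG(t)\le3\sqrt n+\vartheta Q .
\]
Taking the supremum over $I$ completes the proof.
\end{proof}

\subsection{The characterization}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{(a) implies (b).} Take $n$ large.

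\emph{(b) implies (c).} Fix $n$ as in (b) and put $K=\Rs(M^n)$. By
\eqref{eq:elem} we have $K<\rho_n$, so Lemma~\ref{lem:endpoint} gives endpoint
decay with some $\tau\le\frac12$. Put
$\epsilon=\log2/\log(1/\tau)\in(0,1]$. For a segment of length $L$, iterating
\eqref{eq:decay} gives $\mu([0,\tau^k])\le2^{-k}L$. Hence
\[
\mu([0,s])\le2s^\epsilon L\qquad(0<s\le1).
\]

Let $Q_0$ be the constant in Lemma~\ref{lem:rh}, which does not depend on the
segment. For $k\ge1$, the interval $J_k=[2^{-k-1},2^{-k}]$ has
$3J_k\subset[0,2^{1-k}]\subset[0,1]$. Therefore
\[
\int_{J_k}\varphi^2\,\bigl(s(1-s)\bigr)^{1-\epsilon}\dd s
\le2^{-k(1-\epsilon)}\cdot2^{k+1}Q_0\cdot\bigl(2\cdot2^{(1-k)\epsilon}L\bigr)^2
\le32\,Q_0\,2^{-k\epsilon}L^2 .
\]
Sum over $k$ to cover $(0,\frac12]$, and treat $[\frac12,1)$ by reversing the
segment. By (F1), $L\le\Rs(M)\,\dg\le K\dg$. This proves \eqref{eq:energy} with
$C=64\,Q_0K^2/(2^\epsilon-1)$.

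\emph{(c) implies (a).} By (F1), summing \eqref{eq:energy} over the moving
factors gives the same inequality on $M^n$, with the same $C$ and $\epsilon$.
Cauchy--Schwarz then gives
\[
L^2\le C\,\dg^2\int_0^1\bigl(s(1-s)\bigr)^{\epsilon-1}\dd s ,
\]
and the integral is finite because $\epsilon>0$.
\end{proof}

\section{Power variance functions}\label{app:power}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
Changing the metric of $M$ by bounded factors changes $\Rs(M^n)$ by bounded
factors, uniformly in $n$. So we may take $V(\eta)=(1+|\eta|)^{2\alpha}$. In
one dimension, the distance between two points is the length of their segment.

\emph{Upper bound.} Consider a segment $J\subset\R$ of Fisher length $\delta$.
Let $x_0=\gamma(s_0)$ be its point nearest to $0$. For $x=\gamma(s)\ne x_0$ and
any $y\in J$,
\[
\frac{1+|y|}{1+|x|}\le\frac{1+|x_0|+|J|}{1+|x_0|+|x-x_0|}
\le\frac{|J|}{|x-x_0|}=\frac1{|s-s_0|}.
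\]
Thus $\varphi(s)\le|s-s_0|^{-\alpha}\min\varphi\le\delta\,|s-s_0|^{-\alpha}$.

In $M^n$, let $\delta_i$ and $s_i$ be these quantities for factor $i$, and
split its speed at $|s-s_i|=1/n$. Bound the near parts by their sum and the far
parts by Cauchy--Schwarz:
\[
L\le\frac{2n^{\alpha-1}}{1-\alpha}\sum_i\delta_i
+\Bigl(2\int_{1/n}^1r^{-2\alpha}\dd r\Bigr)^{1/2}
\Bigl(\sum_i\delta_i^2\Bigr)^{1/2}.
\]
Since $\sum_i\delta_i\le\sqrt n\,\dg$, all three upper bounds follow.

\emph{Lower bound.} Let factor $j$ move from $-Tj/n$ to $T(1-j/n)$. Its speed
is $T^{1-\alpha}(1/T+|s-j/n|)^{-\alpha}$, so its length is at most
$2T^{1-\alpha}/(1-\alpha)$. For $s\in[0,1]$, the $r$th nearest of the points
$1/n,\dots,n/n$ is within $r/n$ of $s$. Monotone convergence as $T\to\infty$
gives
\[
\Rs(M^n)\ge\frac{1-\alpha}{2\sqrt n}
\Bigl(\sum_{r=1}^n(r/n)^{-2\alpha}\Bigr)^{1/2}.
\]
This has the stated order in each of the three cases.

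\emph{Inverse Gaussian.} The bound $L\le\sum_i\delta_i\le\sqrt n\,\dg$ holds
for all one-dimensional factors. For the converse, note that
$\dg(y,y')=2|y^{-1/2}-y'^{-1/2}|$. Fix $y>y_0$ and $r>1$, and move factor $j$
from $y$ to $y(1+r^{2j})$. Then $\delta_j\le2y^{-1/2}$. During the time window
$(r^{-1-2j},r^{1-2j})$, factor $j$ moves from $y(1+1/r)$ to $y(1+r)$. These
windows are disjoint, so
\[
R\ge\sqrt n\,\bigl((1+1/r)^{-1/2}-(1+r)^{-1/2}\bigr).
\]
Let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diam}]
We apply Proposition~\ref{prop:power} to three kinds of natural exponential
family, each with $\Omega=\R$.

\emph{Bounded rate.} The equal mixture of $N(-1,1)$ and $N(1,1)$ generates
$\psi=\theta^2/2+\log\cosh\theta$. Here $1\le\psi''\le2$ and $\psi'''$ is
bounded, so $\alpha=0$ and the skewness is bounded.

\emph{Rate $\sqrt{\log n}$.} The difference of two independent Poisson
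variables of mean $\frac12$ generates $\psi=\cosh\theta-1$. Here
$V(\eta)=\sqrt{1+\eta^2}$, so $\alpha=\frac12$, and
$|\psi'''|\le(\psi'')^{3/2}$.

\emph{Rate $n^\beta$.} Put $b=1/(2\beta)-1>0$. Take the compound Poisson law of
rate one whose jumps are differences of two independent Gamma variables of
shape $b$ and rate one. It generates $\psi=u^{-b}-1$, where $u=1-\theta^2$ and
$|\theta|<1$. Then
\[
\psi'=2b\theta\,u^{-b-1},\qquad
\psi''=2b\bigl(1+(2b+1)\theta^2\bigr)u^{-b-2},\qquad
\psi'''=O(u^{-b-3}).
\]
Thus $1+|\psi'|\asymp u^{-b-1}$ and $2\alpha=(b+2)/(b+1)$, which gives
$\alpha-\frac12=\beta$. Also $|\psi'''|/(\psi'')^{3/2}=O(u^{b/2})$ is bounded.

In all three cases $\int V^{-1/2}$ diverges at both ends of $\R$. Arc length is
therefore an isometry from $M$ onto $\R$, and $M^n$ is isometric to $\R^n$.

For the final assertion, restrict the inverse Gaussian family to
$(4n,\infty)$. It has diameter $1/\sqrt n$, so its $n$th power has diameter $1$
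and $\Rs=\sqrt n$.
\end{proof}

\section{Related Work}\label{app:related}

\paragraph{Inefficiency of natural gradient.}
The closest work is that of Sharon and Kuhnle \cite{sk}. The problem, the three
regimes, the reduction (F2) and the order $\sqrt{\log n}$ for scale products
are theirs. We also reuse two of their devices: disjoint time windows for lower
bounds, and weighted Cauchy--Schwarz for upper bounds. In particular, the
implication from (c) to (a) in Theorem~\ref{thm:gap} is their categorical
argument with a more general weight. The identification of the gradient flow
with a dual geodesic is due to Fujiwara and Amari \cite{fujiwara}.

\paragraph{Barrier and Gaussian geometry.}
Nesterov and Todd \cite{nt} studied length-to-distance ratios in barrier
metrics and obtained the factor $\sqrt2$ for the primal-dual central path.
Nesterov and Nemirovski \cite{nn} compared primal central paths in bounded
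domains with geodesics, with a factor of order $\nu^{1/4}$. Primal central
paths are straight in the gradient of the barrier, whereas
Corollary~\ref{cor:barrier} concerns paths that are straight in its argument.
The embedding (F3) is due to Calvo and Oller \cite{calvo}, and Nielsen
\cite{nielsen} showed that it preserves mixture geodesics.

\paragraph{Lorentz norms.}
Each sum in \eqref{eq:lorentz} is a Lorentz $\ell_{2,1}$ norm, whose comparison
with the Euclidean norm is classical. A form of this comparison for vectors
whose entries have bounded ratio appears in Lev \cite{lev}. It is close to our
estimate for the large entries in Proposition~\ref{prop:range}.
Lemma~\ref{lem:smooth} supplies the link between these norms and Fisher length.

\paragraph{Tools from real analysis.}
The two cases of Lemma~\ref{lem:endpoint} follow the vanishing and
concentration alternative of Lions \cite{lions}. The general principle that a
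square-function bound in $L^1$ corresponds to a weighted $L^2$ bound is
Maurey's factorization theorem \cite{maurey}. That theorem starts from a bound
for all $n$ and gives an unspecified weight. Theorem~\ref{thm:gap} starts from
a single $n$ and gives a power weight. The stopping intervals and the
absorption step in Lemma~\ref{lem:rh} are modeled on the theory of reverse
H\"older inequalities that goes back to Gehring \cite{gehring}.

\begin{thebibliography}{99}

\bibitem{amari} Amari, S. 1998. Natural gradient works efficiently in learning.
\emph{Neural Computation}, 10(2): 251--276.

\bibitem{bubeck} Bubeck, S.; and Eldan, R. 2019. The entropic barrier:
exponential families, log-concave geometry, and self-concordance.
\emph{Mathematics of Operations Research}, 44(1): 264--276.

\bibitem{calvo} Calvo, M.; and Oller, J.~M. 1990. A distance between
multivariate normal distributions based in an embedding into the Siegel group.
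\emph{Journal of Multivariate Analysis}, 35(2): 223--242.

\bibitem{chewi} Chewi, S. 2021. The entropic barrier is $n$-self-concordant.
arXiv:2112.10947.

\bibitem{fujiwara} Fujiwara, A.; and Amari, S. 1995. Gradient systems in view
of information geometry. \emph{Physica D}, 80(3): 317--327.

\bibitem{gehring} Gehring, F.~W. 1973. The $L^p$-integrability of the partial
derivatives of a quasiconformal mapping. \emph{Acta Mathematica}, 130:
265--277.

\bibitem{lev} Lev, V.~F. 2014. Discrete norms of a matrix and the converse to
the Expander Mixing Lemma. arXiv:1410.5968.

\bibitem{lions} Lions, P.-L. 1984. The concentration-compactness principle in
the calculus of variations. The locally compact case, part 1. \emph{Annales de
l'Institut Henri Poincar\'e, Analyse non lin\'eaire}, 1(2): 109--145.

\bibitem{maurey} Maurey, B. 1974. \emph{Th\'eor\`emes de factorisation pour les
op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$}. Ast\'erisque 11.

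\bibitem{nesterov} Nesterov, Y. 2004. \emph{Introductory Lectures on Convex
Optimization}. Kluwer.

\bibitem{nn} Nesterov, Y.; and Nemirovski, A. 2008. Primal central paths and
Riemannian distances for convex sets. \emph{Foundations of Computational
Mathematics}, 8: 533--560.

\bibitem{nt} Nesterov, Y.; and Todd, M.~J. 2002. On the Riemannian geometry
defined by self-concordant barriers and interior-point methods.
\emph{Foundations of Computational Mathematics}, 2: 333--361.

\bibitem{nielsen} Nielsen, F. 2023. A numerical approximation method for the
Fisher--Rao distance between multivariate normal distributions.
arXiv:2302.08175.

\bibitem{sk} Sharon, G.; and Kuhnle, A. 2026. How inefficient is natural
gradient descent? From exact optimality to $\Theta(\sqrt{\log d})$ divergence.
arXiv:2610.07228.

\end{thebibliography}
\end{document}
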